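# Optimal Approximation Ratios of Graph Neural Networks for Independent Set and Vertex Cover

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well graph neural networks (GNNs) can approximate maximum independent set and minimum vertex cover once their node features break symmetry. On graphs of maximum degree $\Delta$, with random features or with a distance coloring as a feature, the optimal approximation ratios are

$$(1+o(1))\frac{\Delta}{2\ln\Delta}\qquad\text{and}\qquad 2-(2+o(1))\frac{\ln\Delta}{\Delta}.$$

Both are attained at a depth independent of the number $n$ of nodes, also with node weights, and no depth $o(\log n)$ improves them. The same ratios are optimal for randomized distributed local algorithms. As a consequence, the independence number can be estimated within a factor $O(\Delta/\log\Delta)$ in constant time, which closes a gap left by Alon. The main tool is a rounding theorem that extends the local Shearer bound from triangle-free graphs to all graphs, relative to a linear program, without losing the leading constant.

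## 1 Introduction

GNNs are often trained to solve combinatorial problems, and one would like to know the best guarantee that training could produce. Sato, Yamada, and Kashima [21] answered this for GNNs that see only degrees and port numbers. They identified these GNNs with deterministic distributed local algorithms and transferred the known ratios. The ratio for minimum vertex cover is exactly $2$. For maximum independent set there is no finite ratio, because all nodes of a symmetric cycle give the same output.

Symmetry causes these failures, and node features can remove it. Colorings [21] and random features [22] both improve the ratios for dominating set and matching. This leaves the question of what GNNs can achieve when locality is the only remaining obstacle. For independent set and vertex cover, the answer cannot be transferred from distributed computing, because it was not known there either.

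We answer the question for both problems. The worst inputs turn out to be regular bipartite graphs of large girth. Half of their nodes form an independent set, while a local algorithm finds only a $(1+o(1))\ln\Delta/\Delta$ fraction [20]. Our task is to show that no other graph is asymptotically harder.

The difficulty comes from triangles. The factor $\ln\Delta$ is a feature of triangle-free graphs, and it disappears on cliques. Earlier bounds for intermediate graphs lose constant factors. We cancel the effect of triangles with noise built from the solution of a linear program. If this solution gives every node the value $1/r$, the noise costs a factor $r/2$. The optimum is then also smaller than in the bipartite case by a factor $r/2$, so the ratio is unchanged.

Our contributions are the following.

- We give a local rounding algorithm. From any vector $x$ that is a convex combination of independent sets on each closed neighborhood, it selects a node $v$ of degree $d$ with probability at least $(2-o(1))x_v\ln d/d$, up to an arbitrarily small additive error.
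- We determine the optimal ratio of GNNs for maximum independent set, including its leading constant, and for minimum vertex cover, including its second-order term.
- We show that the best ratio for constant-time estimation of the independence number is $\Theta(\Delta/\log\Delta)$.

## 2 Related Work

### 2.1 Graph Neural Networks

Sato et al. [21] introduced consistent port numbering GNNs (CPNGNNs), which subsume the usual message-passing architectures. They later showed that random features give ratio $\ln\Delta+O(1)$ for dominating set and $1+\varepsilon$ for matching [22]. Gamarnik [12] pointed out that lower bounds for local algorithms on random graphs [13, 20] apply to GNNs. Our lower bounds are applications of the theorem of Rahman and Virág [20]. The new part of this paper is the matching algorithms.

### 2.2 Distributed Local Algorithms

One randomized round gives ratio $(\Delta+1)/2$ for maximum independent set [7], and local algorithms cannot beat $\Omega(\Delta/\log\Delta)$ [6]. For the easier task of estimating the independence number with constantly many queries, Alon [2] placed the best ratio between $\Omega(\Delta/\log\Delta)$ and $O(\Delta\log\log\Delta/\log\Delta)$. We know of no earlier constant-round algorithm with ratio $O(\Delta/\log\Delta)$. Vertex cover has a deterministic local $2$-approximation [3]. With $O_\varepsilon(\log n)$ rounds, both problems admit ratio $1+\varepsilon$ [8].

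### 2.3 Independent Sets in Sparse Graphs

Shearer [23] proved that triangle-free graphs have independent sets of density $(1-o(1))\ln\Delta/\Delta$. Martinsson and Steiner [18] proved a node-by-node version using a process of random weights. Our algorithm builds on such a process, and our potential is modeled on Shearer's convex function.

Alon [1] and Johansson [16] treated graphs with $\rho$-colorable neighborhoods, at the cost of a factor $O(\log(\rho+1))$. See [9, 10] for refinements and [19] for graphs with a forbidden clique. Reweighting a neighborhood by a random independent set is Johansson's idea. Bansal, Gupta, and Guruganesh [4] combined it with lift-and-project relaxations in centralized algorithms. These arguments are the natural route to the order $\Delta/\log\Delta$, but they do not give the optimal constant. We apply the reweighting in infinitesimal steps and account for its cost exactly.

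## 3 Preliminaries

### 3.1 Problem Setting

**Notation.** Let $G=(V,E)$ be a simple graph with $n$ nodes. We write $N(v)$ for the set of neighbors of $v$, and $N[v]=N(v)\cup\{v\}$. Each node has a weight $c_v$ from a fixed finite set $C\subset(0,1]$, and $c(S)=\sum_{v\in S}c_v$. The unweighted case is $C=\{1\}$. Let $\alpha_c(G)$ be the maximum weight of an independent set. The terms $o(1)$ vanish as the degree grows and do not depend on $C$.

**Assumption 1 (Bounded Degree).** All degrees are at most a constant $\Delta\ge2$. The depth and parameters of a GNN may depend on $\Delta$ and $C$, but not on the input graph.

**Assumption 2 (Node Features).** A node receives its degree, its weight, and one of the following.

- A *random feature*: an independent uniform element of a finite set.
- Its color in a *distance-$r$ coloring*: a map $V\to\{1,\dots,\Delta^{r+1}\}$ under which distinct nodes within distance $r$ have distinct colors.

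The finite set, or the radius $r$, is chosen together with the GNN. The greedy algorithm computes a distance-$r$ coloring in linear time.

**Approximation Ratios.** A GNN has ratio $\rho$ if its output is always feasible and its weight is within a factor $\rho$ of the optimum. This must hold for every graph, all weights, and every consistent port numbering, that is, every way in which the nodes number their incident edges. With random features we take the expected weight. With colorings, the guarantee must hold for every distance-$r$ coloring. The *optimal ratio* is the infimum of the achievable ratios.

### 3.2 Known Results

**Theorem 1 ([21], Theorems 1 and 3 and their proofs).** *Suppose that the sets of node features and outputs are finite. For every deterministic constant-round algorithm on consistently port-numbered graphs of degree at most $\Delta$, some CPNGNN gives the same output on every input. Conversely, a CPNGNN of depth $L$ is an $L$-round algorithm.*

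Give the nodes of the infinite $\Delta$-regular tree independent uniform labels from $[0,1]$. A *factor of i.i.d.* is a measurable function of these labels that commutes with the automorphisms of the tree.

**Theorem 2 (Rahman and Virág [20]).** *For every $\varepsilon>0$ and all sufficiently large $\Delta$, every factor of i.i.d. independent set of the $\Delta$-regular tree contains a given node with probability at most $(1+\varepsilon)\ln\Delta/\Delta$.*

## 4 A Local Rounding Algorithm

In a *local algorithm*, every node draws an independent uniform number from $[0,1]$. The output of $v$ is a function of the subgraph induced by a ball of constant radius around $v$, with its port numbers, inputs, and random numbers. Section 5 turns such algorithms into GNNs. The proofs of all our results are in Appendix A.

**Neighborhood Polytope.** Let $\mathrm{STAB}(H)$ be the convex hull of the indicator vectors of the independent sets of $H$. Define

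$$\mathcal P(G)=\{x\in[0,1]^V:\ x|_{N[w]}\in\mathrm{STAB}(G[N[w]])\text{ for all }w\in V\}.$$

This polytope contains the indicator vector of every independent set. It is a packing polytope, and packing programs can be approximated locally [17]. We include a short proof of the version we need.

**Theorem 3.** *For every $\varepsilon>0$, a deterministic local algorithm computes $x\in\mathcal P(G)$ with $\sum_vc_vx_v\ge\alpha_c(G)-\varepsilon n$.*

**Noise.** Fix $x\in\mathcal P(G)$ and $\varepsilon\in(0,1)$. Delete all nodes with $x_v<\varepsilon$, and take neighborhoods in the remaining graph. Every node $w$ has a random independent subset of $N[w]$ with marginals $x$. If $w$ has a neighbor, then $x_w<1$, and we let $J_w$ be this subset conditioned on not containing $w$. For $u\in N(w)$ we have $\Pr[u\in J_w]=x_u/(1-x_w)$. Put

$$q^w_u=\frac{1-x_w}{x_u}\,\mathbf 1[u\in J_w]-1 .$$

Then $|q^w_u|\le1/\varepsilon$, and

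$$\mathbb E\,q^w_u=0,\qquad \mathbb E\,(q^w_u)^2=\frac{1-x_w}{x_u}-1,\qquad \mathbb E\,q^w_uq^w_v=-1\quad\text{for adjacent }u,v\in N(w).\tag{1}$$

**Algorithm 1: Rounding**

**Input:** $x$, a step size $h$, a cap $M$, and a number of steps $K$.

1. Set $I=\emptyset$. Give each remaining node the *rate* $W_v=e^{x_v}$.
2. Repeat the following $K$ times, at all nodes in parallel and with independent random choices.
   - (a) Each node $w$ *fires* with probability $hW_w$. It also draws a fresh copy of $J_w$.
   - (b) A node joins $I$ if it fires and none of its neighbors fires.
   - (c) If some node of $N[v]$ fires, set $W_v=0$. Otherwise multiply $W_v$ by $1+X_v$, where, using the rates at the start of the step,
   $$X_v=\sum_{w\in N(v)}\Big(hW_w+\sqrt{hW_w}\;q^w_v\Big).$$
   - (d) If $W_v>M$, set $W_v=0$.
3. Return $I$.

The term $hW_w$ compensates $v$ for the risk that $w$ fires. If $u,v,w$ form a triangle, then $w$ removes $u$ and $v$ together, which makes their rates positively correlated. The last identity in (1) cancels this correlation.

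**Theorem 4.** *There are numbers $\lambda_k\in(0,1/4]$, $k\ge1$, with*

$$\lambda_k=\Big(1+O\big((\ln k)^{-1/3}\big)\Big)\frac{\ln k}{k}\qquad(k\to\infty),$$

*such that the following holds. For all $\Delta$ and $\varepsilon\in(0,1)$ there are $h,M,K$ for which Algorithm 1, on any graph $G$ of degree at most $\Delta$ and any $x\in\mathcal P(G)$, returns an independent set $I\subseteq\{v:x_v>0\}$ with*

$$\Pr[v\in I]\ \ge\ 2\lambda_kx_v-\varepsilon\qquad\text{whenever }\deg(v)\le k\le\Delta .$$

The theorem also has a purely combinatorial consequence. Its case $\rho=1$ is the local Shearer bound of [18].

**Corollary 5.** *Suppose that every neighborhood in $G$ induces a graph of fractional chromatic number at most $\rho$, where $\rho\ge1$. Then $G$ has a random independent set that contains each node of degree $d$ with probability at least $(1-o(1))\frac{2}{\rho+1}\cdot\frac{\ln d}{d}$.*

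## 5 GNNs with Symmetry-Breaking Features

A GNN has finitely many feature values and cannot recognize triangles with certainty. The next theorem shows that these restrictions cost arbitrarily little. It uses standard ideas: random features serve as names [22], and a coloring schedules the method of conditional expectations [14].

**Theorem 6.** *Consider a local algorithm whose inputs are the node weights and whose output $I$ is always independent. Let $\varepsilon>0$.*

1. *Some CPNGNN with random features always outputs an independent set $I'$ containing all isolated nodes, and $\Pr[v\in I']\ge\Pr[v\in I]-\varepsilon$ for every $v$.*
2. *Some CPNGNN with a distance coloring always outputs an independent set of weight at least $\mathbb E\,c(I')$.*

## 6 Approximation Ratios that GNNs Can and Cannot Achieve

**Maximum Independent Set Problem.** Theorems 3, 4, and 6 give every ratio above $1/(2\lambda_\Delta)$. This is asymptotically best possible.

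**Theorem 7.** *With random features, and also with distance colorings, the optimal ratio of CPNGNNs for maximum weight independent set is*

$$(1+o(1))\frac{\Delta}{2\ln\Delta}.$$

**Minimum Vertex Cover Problem.** The classical way to beat ratio $2$ starts from an optimal half-integral solution [15]. We have only an approximate fractional solution, so we stretch it around $1/2$ before rounding. This gives every ratio above $2-2\lambda_\Delta$.

**Theorem 8.** *With random features, and also with distance colorings, the optimal ratio of CPNGNNs for minimum weight vertex cover is*

$$2-(2+o(1))\frac{\ln\Delta}{\Delta}.$$

**Deeper Networks.** The lower bounds do not depend on the architecture, and they persist when the depth grows with $n$.

**Theorem 9.** *Let $\varepsilon>0$ and let $\Delta$ be sufficiently large. Let $G$ be a $\Delta$-regular graph with equal weights and girth greater than $2L+5$. For every $L$-round algorithm with i.i.d. node features, there is a port numbering of $G$ under which its output $S$ satisfies*

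$$\mathbb E\big[\,|S|\cdot\mathbf 1[S\text{ is independent}]\,\big]\le(1+\varepsilon)\frac{\ln\Delta}{\Delta}\,n .$$

There are arbitrarily large bipartite $\Delta$-regular graphs of girth $\Omega(\log n/\log\Delta)$, for example the bipartite double covers of the graphs of Erdős and Sachs [11]. Hence Theorems 7 and 8 give the optimal ratios of randomized distributed algorithms for every number of rounds from a constant up to $o(\log n)$. By [8], this range cannot be extended to all of $O(\log n)$.

**Estimating the Optimum.** The next corollary matches the lower bound $\Omega(\Delta/\log\Delta)$ of Alon [2].

**Corollary 10.** *The independence number of a graph of degree at most $\Delta$ can be estimated within a factor $(1+o(1))\Delta/(2\ln\Delta)$, with probability at least $2/3$, from a number of adjacency-list queries that depends only on $\Delta$.*

## 7 Conclusion

We determined the optimal ratios of GNNs with symmetry-breaking features for independent set and vertex cover. A linear-time coloring suffices to attain them, and further depth does not help until it is logarithmic in $n$.

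The results are asymptotic in $\Delta$. They concern the existence of parameters rather than training, and we have not optimized the depth or the width. For estimating the independence number, as opposed to finding a set, we determine the order of the optimal ratio but not its leading constant.

## A Proofs

### A.1 The Linear Program

**Proof of Theorem 3.** For $z\in\mathbb R^V$, let $\delta_w(z)$ be the Euclidean distance from $z|_{N[w]}$ to $\mathrm{STAB}(G[N[w]])$. Put $\Lambda=(\Delta+1)^2/(2\varepsilon)$ and

$$F(z)=\sum_vc_vz_v-\Lambda\sum_w\delta_w(z)^2 .$$

The squared distance to a closed convex set is convex and has a $2$-Lipschitz gradient. Each coordinate occurs in at most $\Delta+1$ of the terms $\delta_w$. So $F$ is concave, and its gradient is $B$-Lipschitz for $B=2\Lambda(\Delta+1)$. Its maximum on $[0,1]^V$ is at least $\alpha_c(G)$.

Run $t$ steps of projected gradient ascent on $[0,1]^V$ from the origin, with step size $1/B$. The error in the objective is at most $B/(2t)$ times the squared distance from the starting point to a maximizer [5, Theorem 3.1]. Thus $t=\lceil B/\varepsilon\rceil$ steps give a point $z$ with $F(z)\ge\alpha_c(G)-\varepsilon n/2$. Each step updates $z_v$ from data within distance two of $v$, so the computation is local.

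Set $x_v=\max\{0,\ z_v-\sum_{w\in N[v]}\delta_w(z)\}$. On $N[w]$, the vector $x$ is nonnegative and coordinatewise at most the projection of $z|_{N[w]}$ onto $\mathrm{STAB}(G[N[w]])$. This polytope is closed under decreasing coordinates towards zero, so $x\in\mathcal P(G)$. Finally, $(\Delta+1)\delta\le\Lambda\delta^2+\varepsilon/2$ for every real $\delta$. Hence

$$\sum_vc_vx_v\ge\sum_vc_vz_v-(\Delta+1)\sum_w\delta_w(z)\ge F(z)-\frac{\varepsilon n}2\ge\alpha_c(G)-\varepsilon n.\qquad\square$$

### A.2 The Potential Function

For an integer $m\ge6$ and a real number $d>0$, define

$$f(d)=\Big(1-\frac4m\Big)\frac1m\sum_{j=1}^m\frac{\ln(1+de^{-jm})}{d},\qquad f_1(d)=-df'(d),\qquad f_2(d)=d^2f''(d).$$

**Lemma 11.**

*(a) The function $f$ is positive, decreasing, and convex. It satisfies $|d^if^{(i)}(d)|\le i!\,e^{-m}$ for all $i\ge0$, and $f(d)\le\ln(1+d)/d\le d^{-1/2}$.*

*(b) The function $df(d)$ is increasing and at least $(1-4/m)(\ln d-m^2)$.*

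*(c) If $\sigma,\nu\ge0$ and $0\le\tau\le\sqrt{\sigma\nu}$, then at every $d>0$,*

$$-f+f_1\,(1-2\tau-\sigma)+\tfrac12f_2\,(\nu+2\tau+\sigma)\ \ge\ -(1-f-f_1)\,\frac{1+\sigma/2}{d}.$$

**Proof.** For $A>0$ let

$$g(d)=\frac{\ln(1+d/A)}d=\int_0^1\frac{\mathrm ds}{A+sd}.$$

Differentiating under the integral shows that $g$ is decreasing and convex, with $|d^ig^{(i)}(d)|\le i!/A$. Together with $\ln(1+d)\le\sqrt d$, this gives (a). Part (b) holds because each $\ln(1+de^{-jm})$ is increasing and at least $\ln d-m^2$.

The left side of (c) is linear in $f$, so we first evaluate it for $g$. Put

$$\theta=\frac d{A+d},\qquad \ell=\ln(1+d/A)=-\ln(1-\theta),\qquad S=\ell-\theta-\frac{\theta^2}2=\sum_{i\ge3}\frac{\theta^i}i .$$

Then $g=\ell/d$, $-dg'=(\ell-\theta)/d$, and $d^2g''=2S/d$. After multiplication by $d$, the left side of (c) for $g$ equals

$$-\ell+(\ell-\theta)(1-2\tau-\sigma)+S(\nu+2\tau+\sigma)=-\theta-\theta^2\Big(\tau+\frac\sigma2\Big)+S\nu .$$

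Since $\tau\le\sqrt{\sigma\nu}$, completing the square gives $S\nu-\theta^2\tau\ge-\theta^4\sigma/(4S)$. As $\theta\le1$, the expression is at least

$$-(1+E_A)\Big(1+\frac\sigma2\Big),\qquad\text{where }E_A=\frac{\theta^4}{2S}.$$

We bound $E_A$ in three ways.

- Always $S\ge\theta^3/3$, so $E_A\le3\theta/2\le3/2$.
- If $d\le Ae^{-m/2}$, then $E_A\le\frac32e^{-m/2}\le2/m$.
- If $d\ge Ae^{m/2}$, then $S\ge(m-3)/2$, so $E_A\le1/(m-3)\le2/m$.

Among the values $A=e^{jm}$, at most one satisfies neither of the last two conditions. The average of $E_A$ over $j=1,\dots,m$ is therefore at most $7/(2m)$. Finally, by (a),

$$\Big(1-\frac4m\Big)\Big(1+\frac7{2m}\Big)\le1-\frac1{2m}\le1-2e^{-m}\le1-f-f_1 .$$

This proves (c). $\square$

For $k\ge1$, take $m=\max\{6,\lceil(\ln k)^{1/3}\rceil\}$ and define

$$\lambda_k=\tfrac12f(k/2+1).$$

Parts (a) and (b) give $0<\lambda_k\le1/4$ and

$$\Big(1-\frac4m\Big)\frac{\ln(k/2)-m^2}{k+2}\le\lambda_k\le\frac{\ln(k/2+2)}{k+2}.$$

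This is the asymptotic formula stated in Theorem 4.

### A.3 The Rounding Algorithm

Fix a node $v$ that was not deleted and an integer $k\ge1$ with $\deg(v)\le k\le\Delta$. Let $f$ be the function that defines $\lambda_k$. It is used only in the analysis. For $w\in N(v)$ put

$$\sigma_w=\mathbb E(q^w_v)^2,\qquad b_w=1+\frac{\sigma_w}2=\frac{1-x_w+x_v}{2x_v}.$$

Define the potential of $v$ by

$$D=1+\sum_{w\in N(v)}b_wW_w,\qquad \Phi=\begin{cases}1&\text{if }v\in I,\\ f(D/W_v)&\text{if }W_v>0,\\ 0&\text{otherwise.}\end{cases}$$

The cases are disjoint, because a node in $I$ has rate zero. Also $0\le\Phi\le1$.

In this subsection, the constants in $O(\cdot)$ depend only on $\Delta,\varepsilon,M$, and $h$ is small in terms of these three. We take $M\ge e$, so all rates lie in $[0,M]$ at the start of a step. Consequently $X_u=O(\sqrt h)$ for every $u$, and the rates stay nonnegative.

**Lemma 12.** *From any state, let $\widetilde\Phi$ be the potential after lines (a)–(c) of one step. Then $\mathbb E\,\widetilde\Phi\ge\Phi-O(h^{3/2})$.*

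**Proof.** If $W_v=0$, the potential does not change. Assume $W_v>0$, put $d=D/W_v$, and evaluate $f,f_1,f_2$ at $d$ unless another argument is shown.

Let $U$ be the set of nodes within distance two of $v$, including $v$. For $u\in N(v)$ let $\pi_u=b_uW_u/D$. For $w\in U$ define

$$\tau_w=\sum_{u\in N(v)\cap N(w)}\pi_u\in[0,1),\qquad p^w=\sum_{u\in N(v)\cap N(w)}\pi_uq^w_u,\qquad \nu_w=\mathbb E(p^w)^2 .$$

If $w\in N(v)$, every $u$ in these sums forms a triangle with $v$ and $w$. So (1) and the Cauchy–Schwarz inequality give

$$\mathbb E\,p^wq^w_v=-\tau_w,\qquad\tau_w\le\sqrt{\sigma_w\nu_w}\qquad(w\in N(v)).\tag2$$

*No node of $U$ fires.* This event has probability $1-O(h)$ and is independent of the sets $J_w$. On it, $W_v$ is multiplied by $1+X_v$ and $D$ is multiplied by $1+Y$, where

$$Y=\sum_{u\in N(v)}\pi_uX_u=\sum_{w\in U}\Big(hW_w\tau_w+\sqrt{hW_w}\,p^w\Big).$$

Thus $d$ becomes $d(1+z)$, with

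$$z=\frac{Y-X_v}{1+X_v}=(Y-X_v)-X_v(Y-X_v)+O(h^{3/2}).$$

By Lemma 11(a) and Taylor's theorem, uniformly in $d$ and $m$,

$$f(d(1+z))-f(d)=-f_1z+\tfrac12f_2z^2+O(h^{3/2}).$$

Noise terms that belong to different nodes $w$ are independent and have mean zero. Using (2), we obtain, up to errors $O(h^{3/2})$,

$$\mathbb Ez=h\sum_{w\in N(v)}W_w(2\tau_w-1+\sigma_w)+h\sum_{w\in U\setminus N(v)}W_w\tau_w,$$

$$\mathbb Ez^2=h\sum_{w\in N(v)}W_w(\nu_w+2\tau_w+\sigma_w)+h\sum_{w\in U\setminus N(v)}W_w\nu_w .$$

*Exactly one node $w\in U$ fires.* For each $w$, this event has probability $hW_w+O(h^2)$. If $w=v$, then $\widetilde\Phi=1$. If $w\in N(v)$, then $\widetilde\Phi=0$. If $w$ is at distance two, the common neighbors of $v$ and $w$ get rate zero, and all other rates in $N[v]$ are multiplied by $1+O(\sqrt h)$. In that case $\widetilde\Phi=f(d(1-\tau_w))+O(\sqrt h)$, by Lemma 11(a).

*Two or more nodes of $U$ fire.* This event has probability $O(h^2)$.

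Adding the three cases gives

$$\mathbb E\,\widetilde\Phi-\Phi=h\sum_{w\in U}W_w\Gamma_w+O(h^{3/2}),$$

with the following coefficients. For $w$ at distance two, convexity of $f$ gives

$$\Gamma_w=f(d(1-\tau_w))-f-f_1\tau_w+\tfrac12f_2\nu_w\ \ge\ 0 .$$

For $w=v$,

$$\Gamma_v=1-f-f_1\tau_v+\tfrac12f_2\nu_v\ \ge\ 1-f-f_1 .$$

For $w\in N(v)$, Lemma 11(c) and (2) give

$$\Gamma_w=-f+f_1(1-2\tau_w-\sigma_w)+\tfrac12f_2(\nu_w+2\tau_w+\sigma_w)\ \ge\ -(1-f-f_1)\frac{b_w}d .$$

Now $1-f-f_1>0$ and $\sum_{w\in N(v)}b_wW_w\le D=dW_v$. Therefore

$$\sum_{w\in U}W_w\Gamma_w\ \ge\ (1-f-f_1)\Big(W_v-\frac1d\sum_{w\in N(v)}b_wW_w\Big)\ \ge\ 0.\qquad\square$$

**Proof of Theorem 4.** When a node joins $I$, none of its neighbors fires in that step, and they all have rate zero from then on. So $I$ is independent. Node $w$ chooses the law of $J_w$ from $G[N[w]]$ and $x|_{N[w]}$, and each step uses only data from neighbors. So the algorithm is local. For a deleted node, the claimed lower bound is negative. It remains to treat the node $v$ fixed above. Superscripts denote the number of completed steps.

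*Initial potential.* The inequality $1-s\le e^{-s}$ with $s=x_w-x_v$ gives $b_we^{x_w}\le e^{x_v}/(2x_v)$. This is the reason for the choice of initial rates. It follows that

$$\frac{D^0}{W^0_v}\le1+\frac{k}{2x_v}\le\frac{k/2+1}{x_v}.$$

Since $f$ is decreasing and $df(d)$ is increasing,

$$\Phi^0\ge f\Big(\frac{k/2+1}{x_v}\Big)\ge x_vf(k/2+1)=2\lambda_kx_v.\tag3$$

*The cap.* Given the state at the start of a step, the expected rate of $v$ after line (c) is

$$W_v\prod_{w\in N[v]}(1-hW_w)\cdot\Big(1+h\sum_{w\in N(v)}W_w\Big)\le W_v .$$

Hence $\mathbb EW_v^{t+1}\le\mathbb EW_v^t-M\Pr[\text{line (d) resets }W_v\text{ in step }t+1]$. So $\mathbb EW^t_v$ is nonincreasing, and line (d) ever resets $W_v$ with probability at most $e/M$. Such a reset lowers $\Phi$ by at most $1$. Resetting other rates can only lower $D$, which does not lower $\Phi$. With Lemma 12, we get

$$\mathbb E\,\Phi^K\ge\Phi^0-\frac eM-O(Kh^{3/2}).\tag4$$

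*Final potential.* Let $T=Kh$ and assume $h\Delta M\le1/2$. The probability that $v$ joins $I$ in step $t+1$ is at least $\frac h2\mathbb EW^t_v$. These events are disjoint and $\mathbb EW_v^t$ is nonincreasing, so $\mathbb EW^K_v\le2/T$. If $W^K_v>0$, then $D^K\ge1$ and Lemma 11(a) give $\Phi^K\le\sqrt{W^K_v}$. By Jensen's inequality,

$$\mathbb E\,\Phi^K\le\Pr[v\in I]+\sqrt{2/T}.\tag5$$

Combining (3), (4), and (5),

$$\Pr[v\in I]\ge2\lambda_kx_v-\frac eM-\sqrt{2/T}-O(T\sqrt h).$$

Take $M=3e/\varepsilon$ and $T=18/\varepsilon^2$. Then take $K$ so large that $h=T/K$ meets the smallness conditions above and the last error is at most $\varepsilon/3$. These choices depend only on $\Delta$ and $\varepsilon$. $\square$

**Proof of Corollary 5.** Each $N(w)$ has a random independent subset with all marginals equal to $1/\rho$. Take $\{w\}$ with probability $1/(\rho+1)$, and this subset otherwise. This shows that the constant vector $1/(\rho+1)$ lies in $\mathcal P(G)$. Apply Theorem 4 with $k=\deg(v)$ at every non-isolated node. Let $\varepsilon\to0$, and use compactness of the set of distributions on the independent sets of $G$. $\square$

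### A.4 Simulation by GNNs

**Proof of Theorem 6.** *Part 1.* Let $R$ be the radius of the algorithm. The feature of a node consists of the first $s$ binary digits of its random number. Consider the rule that accepts $v$ if the conditional probability of $v\in I$, given its ball and these features, exceeds $1/2$. There are finitely many port-numbered weighted balls of radius $R$. So by martingale convergence, for any $\eta>0$ and all large $s$, this rule disagrees with $I$ at any given node with probability at most $\eta$.

In $R+1$ rounds, $v$ learns the features and port numbers along all walks of length at most $R+1$ from $v$. It tries to reconstruct its ball by identifying nodes with equal features, and then applies the rule. If the reconstruction is inconsistent, it rejects. The reconstruction is correct when the features within distance $R+1$ are distinct, which fails with probability at most $\eta$ for large $s$.

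Let $I'$ consist of the isolated nodes and the accepted nodes with no accepted neighbor. This set is always independent. If $v\in I$ and all decisions in $N[v]$ agree with $I$, then $v\in I'$. Hence $\Pr[v\in I']\ge\Pr[v\in I]-2(\Delta+1)\eta$. Take $\eta=\varepsilon/(2\Delta+2)$ and apply Theorem 1.

*Part 2.* The algorithm of Part 1 runs for $R'=R+2$ rounds. Take a distance-$r$ coloring with $r=4R'+2$. Using colors as names, each node learns its ball of radius $2R'$.

Process the colors one at a time. Each node $u$ of the current color fixes a value for its simulated random feature. It chooses the value that maximizes the conditional expected weight of $I'$ within distance $R'$ of $u$, given the values fixed for earlier colors. It can compute this from its ball of radius $2R'$.

No node's output depends on two nodes of the same color, so the conditional expectation of $c(I')$ never decreases. After constantly many rounds all features are fixed, and we run the algorithm of Part 1 on them. Theorem 1 turns the whole procedure into a CPNGNN. $\square$

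### A.5 Upper Bounds

Write $\lambda=\lambda_\Delta$ and $c_{\min}=\min C$.

**Proof of the upper bound in Theorem 7.** Compute $x$ by Theorem 3, round it by Theorem 4, and apply Theorem 6. The resulting independent set has weight at least $2\lambda\alpha_c(G)-3\varepsilon n$. This holds in expectation with random features and always with a distance coloring. Since $\alpha_c(G)\ge c_{\min}n/(\Delta+1)$ and $\varepsilon$ is arbitrary, the optimal ratio is at most $1/(2\lambda)$. $\square$

**Proof of the upper bound in Theorem 8.** We output the complement of an independent set. By Theorem 6, isolated nodes are never put in the cover, so we may assume that there are none. The optimum $\mathrm{OPT}=c(V)-\alpha_c(G)$ is then at least $c_{\min}n/(\Delta+1)$.

Theorem 3 gives $x\in\mathcal P(G)$ with $\sum_vc_v(1-x_v)\le\mathrm{OPT}+\varepsilon n$. Define

$$\hat y_v=\frac12+\frac{1-\lambda}{\lambda}\Big(x_v-\frac12\Big),\qquad y_v=\min\{1,\max\{0,\hat y_v\}\}.$$

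We claim that $y\in\mathcal P(G)$. The map $x_v\mapsto y_v$ is nondecreasing and commutes with $t\mapsto1-t$. So $x_u+x_v\le1$ implies $y_u+y_v\le1$ on every edge. If $y_v>0$, then

$$x_v>\frac12-\frac{\lambda}{2-2\lambda}\ge\frac13,$$

because $\lambda\le1/4$. The vector $x$ sums to at most $1$ on every triangle, so the support of $y$ is triangle-free. For a node $w$ in the support, take $\{w\}$ with probability $y_w$, and otherwise take each neighbor $u$ independently with probability $y_u/(1-y_w)$. This set is independent and has marginals $y$. Thus $y$ lies in the neighborhood polytope of the subgraph $H$ induced by its support. This is the form of the claim that we use: from now on the rounding is run on $H$.

Let $I$ be the set that Theorem 4 produces from $y$ on $H$, and put $I^+=I\cup\{v:y_v=1\}$. All neighbors of a node with $y_v=1$ lie outside $H$, so $I^+$ is independent in $G$. If $\hat y_v\ge1$, then $v\in I^+$. Otherwise $y_v\ge\hat y_v$, and

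$$\Pr[v\notin I^+]\le1-2\lambda\hat y_v+\varepsilon=(2-2\lambda)(1-x_v)+\varepsilon .$$

This also holds for nodes outside $H$, where $\hat y_v\le0$. Applying Theorem 6 to $I^+$ and taking complements gives a vertex cover of weight at most $(2-2\lambda)\mathrm{OPT}+4\varepsilon n$, in expectation or always, according to the feature. Since $\varepsilon$ is arbitrary, the optimal ratio is at most $2-2\lambda$. $\square$

**Proof of Corollary 10.** Take unit weights, let $\alpha$ be the independence number, and use the order of the adjacency lists as the port numbering. Let $I$ be the output of Theorems 3 and 4. The number $\Pr[v\in I]$ is determined by a ball of constant radius, and

$$2\lambda\alpha-2\varepsilon n\le\sum_v\Pr[v\in I]\le\alpha .$$

Exploring the balls of $O(\varepsilon^{-2})$ random nodes estimates this sum within $\varepsilon n$, with probability at least $2/3$. After subtracting $\varepsilon n$, the estimate lies in $[2\lambda\alpha-4\varepsilon n,\ \alpha]$. Take $\varepsilon=\Delta^{-2}$ and use $\alpha\ge n/(\Delta+1)$. $\square$

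### A.6 Lower Bounds

**Proof of Theorem 9.** Give every node an independent uniform rank in $[0,1]$, independent of the features. Let each node number its neighbors in order of rank. Run the algorithm, and let $S'$ consist of the nodes of $S$ with no neighbor in $S$. Then $S'$ is independent, and $S'=S$ whenever $S$ is independent.

Whether $v\in S'$ is determined by the ranks and features within distance $L+2$ of $v$. By the girth assumption, this ball is isomorphic to a ball in the $\Delta$-regular tree. On the tree, the same rule defines a factor of i.i.d. independent set. Theorem 2 gives $\mathbb E|S'|\le(1+\varepsilon)n\ln\Delta/\Delta$. Some fixed choice of ranks, and hence some port numbering, satisfies the same bound. $\square$

**Proof of the lower bounds in Theorems 7 and 8.** Take bipartite $\Delta$-regular graphs with equal weights and girth tending to infinity. A maximum independent set and a minimum vertex cover both have $n/2$ nodes, and the complement of a vertex cover is independent. It therefore suffices to show that a GNN finds independent sets of expected size at most $(1+o(1))n\ln\Delta/\Delta$ on some admissible input. For random features, this follows from Theorems 1 and 9.

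For a distance-$r$ coloring, choose ranks and ports as in the preceding proof. Process the nodes in order of rank, and give each the smallest color not yet used within distance $r$. A ball of radius $r$ has at most $\Delta^{r+1}$ nodes, so this is a valid distance-$r$ coloring.

The color of $v$ is determined by the ranks within distance $rj$, unless there is a sequence $v=v_0,v_1,\dots,v_j$ of decreasing ranks whose consecutive nodes are within distance $r$. Such a sequence exists with probability at most $\Delta^{(r+1)j}/(j+1)!$, which tends to zero as $j\to\infty$. The same procedure therefore defines a factor of i.i.d. coloring of the tree. As the girth grows, the law of any colored, port-numbered ball of fixed radius converges to its law on the tree.

Apply the GNN on the tree, and discard selected nodes that have a selected neighbor. By Theorem 2, the resulting independent set has density at most $(1+\varepsilon)\ln\Delta/\Delta$. So on graphs of sufficiently large girth, the independent set found by the GNN has expected size at most $(1+2\varepsilon)n\ln\Delta/\Delta$. Some coloring and port numbering attain this bound. Here $\varepsilon$ may tend to zero as $\Delta\to\infty$, which proves both lower bounds. $\square$
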